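\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\di}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\C}{\mathcal}
\newcommand{\CC}{\mathbf C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cc}{\mathsf c}
\newcommand{\ol}{\overline}
\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dy}{\,\mathrm dy}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\ds}{\,\mathrm ds}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{\underline{Step #1:} #2.}\ }
\allowdisplaybreaks

\title{How much damage can boundary forces prevent?\\
Sharp scaling laws for the unconstrained boundary control of
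threshold-free viscous damage in 2D and 3D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic purpose of controlling a damage process is to keep a loaded body intact.
We determine how well this can be done in a dynamic phase-field model for
Kelvin--Voigt solids with internal length $\delta$.
The body starts undamaged and at rest and is exposed to a $C^1$ volume force
which is not a rigid acceleration.
The control is a boundary force of unrestricted size on an arbitrarily small open
part of the boundary.
We assume a constant isotropic viscosity and a damage law without activation
threshold whose elastic driving force vanishes in fully damaged material.
Irreversibility may be exact or regularized.
For $1\le p<\infty$ we prove that the infimum of the $L^p$-norm of the damage is,
as $\delta\downarrow0$, of exact order $\delta$ in three dimensions and of exact
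order $\delta^{4/(4p+1)}$ in two dimensions.
For $p>1$ we also identify the dependence on the load, up to constants that are
independent of the body and of the controlled part of its boundary.
In contrast, the $L^\infty$-norm of the damage stays bounded away from zero.
The upper bounds rest on a Runge theorem for the nonlinear system, and the lower
bounds on estimates which are uniform over all controls.
\end{abstract}

\noindent{\it AMS Subject classifications:} 35B60, 35Q74, 49J45, 74A45, 74D10, 93C20.\\[1mm]
{\it Keywords:} optimal control, damage prevention, phase-field model,
viscoelasticity, scaling law, Runge approximation, capacity.

\section{Introduction}

Phase-field models in the tradition of Fr\'emond and Nedjar \cite{FN96} describe
the deterioration of a solid by a scalar variable which weakens the elastic
response and is itself driven by the elastic energy.
Farshbaf-Shaker and Heinemann proposed to steer such a process by boundary forces,
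and the prevention of damage heads their list of model problems \cite{FH15}.
In two dimensions they proved that optimal forces exist and, for a regularized
damage law, derived a first-order optimality system \cite{FH16}.

These results do not say how much an optimal force achieves.
It is not evident that it achieves much.
The load acts in the bulk, the control acts only on the surface, and any strain
created by the control drives the damage as well.

The goal of this work is to answer this question by matching upper and lower bounds.
Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a smooth bounded domain with boundary
$\Gamma$ and outer normal $\nu$, let $\Gamma_0\subseteq\Gamma$ be non-empty and
relatively open, and let $T>0$.
With $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$ the problem reads:
\begin{align}
\textbf{(CP) }&\textit{Minimize }\
\C J(\chi,b):=\frac{\lambda_T}{2}\|\chi(T)-1\|_{L^2(\Omega)}^2
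+\frac{\lambda_\Sigma}{2}\|b\|_{L^2(\Sigma)}^2\ \textit{ subject to}\notag\\
&u_{tt}-\di\big(\cc(\chi)\CC\e(u)+\DD\e(u_t)\big)=\ell&&\text{in }Q,\label{eq:u}\\
&\chi_t+\xi(\chi_t)-\delta^2\Delta(\chi_t+\chi)
+\tfrac12\cc'(\chi)\CC\e(u):\e(u)+f'(\chi)\ni0&&\text{in }Q,\label{eq:chi}\\
&\big(\cc(\chi)\CC\e(u)+\DD\e(u_t)\big)\nu=b,\qquad\nabla\chi\cdot\nu=0
&&\text{on }\Sigma,\label{eq:bc}\\
&u(0)=u_t(0)=0,\qquad\chi(0)=1&&\text{in }\Omega,\label{eq:ic}\\
&b\in\C B:=\big\{b\in L^2(0,T;L^4(\Gamma;\R^n))\;|\;b=0\text{ outside }\Gamma_0\big\}.\notag
\end{align}
Here $u$ is the displacement, $\e(u)$ its symmetric gradient, $\ell$ the given
load, and $\lambda_T,\lambda_\Sigma>0$.
The material is intact where $\chi=1$ and fully damaged where $\chi\le0$.
The term $\xi$ is the subdifferential $\partial I_{(-\infty,0]}$, which forbids
healing, or a Lipschitz substitute for it.
The parameter $\delta\in(0,1]$ is the internal length of the material.
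It is normalized to $1$ in \cite{FH15,FH16}, and it is small for a body that is
large compared with the width of a damage band.

We are interested in the best possible outcome, that is, in the limit
$\lambda_\Sigma\downarrow0$. More generally we study the \emph{minimal damage}
\[
\C V_p(\delta):=\inf_{b\in\C B}D_p(b),\qquad
D_p(b):=\max_{0\le t\le T}\|1-\chi(t)\|_{L^p(\Omega)} .
\]
Let $g(x,t):=\int_0^t\ell(x,s)\ds$ be the impulse of the load, let $\C R$ be the
space of infinitesimal rigid displacements, and write
$|v|_T(x):=\|v(x,\cdot)\|_{L^2(0,T)}$. We put
\begin{equation}\label{eq:L}
\begin{aligned}
&\sigma:=1,&&\C L_p:=\inf_{r\in L^2(0,T;\C R)}\Big(\int_\Omega|g-r|_T^p\dx\Big)^{1/p}
&&\text{if }n=3,\\
&\sigma:=\frac4{4p+1},&&\C L_p:=\Big(\int_\Omega|\e(g)|_T^{2p/(4p+1)}\dx\Big)^{1/p}
&&\text{if }n=2 .
\end{aligned}
\end{equation}
Note that $\C L_p>0$ unless $\e(\ell)\equiv0$.
Our main result, Theorem \ref{thm:main}, states that for $1<p<\infty$
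\[
C^{-1}\C L_p\le\liminf_{\delta\downarrow0}\frac{\C V_p(\delta)}{\delta^\sigma}
\le\limsup_{\delta\downarrow0}\frac{\C V_p(\delta)}{\delta^\sigma}\le C\C L_p ,
\]
where $C$ is independent of $\Omega$, $\Gamma_0$, $\ell$ and $\xi$.
It holds under the assumptions (A1)--(A6) below.
The essential ones are that $\DD$ is constant and isotropic, that $\cc'$ is
positive on $(0,1]$ and vanishes on $(-\infty,0]$, and that $f'(1)=0$.
For the irreversible law and $\e(\ell)\not\equiv0$, the limit of the optimal value
of \textbf{(CP)} as $\lambda_\Sigma\downarrow0$ is therefore of order $\delta^2$
in 3D and of order $\delta^{8/9}$ in 2D.
So a small patch of the boundary protects the whole body, and up to a constant it
does so as well as the entire boundary.
In this case the protection necessarily involves unbounded forces and nearly
complete local failure (Proposition \ref{prop:price}).

The exponents have the following origin.
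Strain in fully damaged material causes no further damage, while such material
still transmits stress.
The control can therefore sacrifice a thin connected set attached to $\Gamma_0$
and exert forces from there.
In 3D curves have zero capacity, so that connections cost nothing, and we pin the
body at a cloud of tiny balls.
A cloud with capacity $\varkappa$ per volume causes damage of order
$\delta^2\varkappa$ and leaves an elastic energy density of order
$|g|_T^2/\varkappa$. The best choice gives $\delta|g|_T$.
In 2D connections are costly, and we cut the body into fragments of diameter $h$.
Owing to inertia each fragment can follow the rigid part of the load, which leaves
a strain of order $h^2$. Balancing $\delta/h$ against $h^{4p}$ gives the exponent.
The lower bounds show that no other strategy does better.
Their difficulty is that nothing is known about $u$ in the failed region, which is
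itself chosen by the control.

We now relate this to earlier work.
Research on the optimal control of phase-field damage has concentrated on existence
and stationarity conditions; besides \cite{FH15,FH16} see \cite{NWW17} for
time-discrete fracture and \cite{Be23} for strong stationarity in a two-field model.
The reduction of the energy release rate of a given sharp crack by an additional
boundary load is studied in \cite{HMO08}, and controllability of a one-dimensional
debonding model in \cite{DS25}.
We are not aware of an earlier determination of the order of the minimal damage.

Several of our tools adapt known ideas.
The duality between unique continuation and Runge approximation goes back to Lax
\cite{La56} and Malgrange, and its use along a set attached to the boundary
resembles the localized potentials of \cite{Ge08}.
Passing from linear to nonlinear approximate controllability by a fixed point is
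familiar from \cite{FPZ95}.
Carleman estimates in negative norms and for Kelvin--Voigt systems appear in
\cite{IY03} and \cite{IY18}, and the absorption of a Volterra term by the weight
comes from \cite{BK81}.
As our stiffness is merely bounded and measurable in space and time, we prove the
version we need.
The balls have the critical size of Cioranescu and Murat \cite{CM97}, and the
planar construction is related to optimal networks for the compliance \cite{BS07}.
Lemma \ref{lem:korn} is modeled on the Korn--Poincar\'e inequality of Chambolle,
Conti and Francfort \cite{CCF16}.

\medskip\noindent\textbf{Structure of the paper.}\\
Section 2 contains the assumptions, well-posedness, and estimates which do not
depend on the control.
In Section 3 we prove the Runge theorem (Proposition \ref{prop:runge}), the upper
bounds (Propositions \ref{prop:up3} and \ref{prop:up2}) and the lower bounds
(Propositions \ref{prop:low3} and \ref{prop:low2}), and then assemble the main
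theorem. Section 4 lists open problems.

\section{Assumptions and preliminary results}

The following hypotheses are in force in the entire paper.

\smallskip\noindent\textbf{Assumptions}
\begin{itemize}
\item[\textbf{(A1)}] $\Omega\subset\R^n$, $n\in\{2,3\}$, is bounded, connected and
of class $C^\infty$, and $\Gamma_0\subseteq\Gamma$ is non-empty and relatively open.
\item[\textbf{(A2)}] $\CC$ is a symmetric positive definite linear map on
$\R^{n\times n}_{\rm sym}$. The functions $\cc$ and $\cc'$ are bounded,
non-negative and Lipschitz continuous, with $\cc'=0$ on $(-\infty,0]$ and $\cc'>0$
on $(0,1]$.
\item[\textbf{(A3)}] Either $\xi=\partial I_{(-\infty,0]}$ (the \emph{irreversible
case}), or $\xi:\R\to\R$ is Lipschitz continuous, non-decreasing and zero on
$(-\infty,0]$.
\item[\textbf{(A4)}] $\DD e=2\mu e+\lambda(\operatorname{tr}e)I$ with constants
$\mu>0$ and $2\mu+n\lambda>0$.
\item[\textbf{(A5)}] $f'(s)=s-1+k(s)$, where $k$ is bounded and Lipschitz
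continuous with $k(1)=0$.
\item[\textbf{(A6)}] $\ell\in C^1(\ol Q;\R^n)$.
\end{itemize}

\begin{remark}
A stiffness that is constant for $\chi\le0$ is the choice of
\cite[Example 2.1]{FH15}.
The case $k=0$ is the Ambrosio--Tortorelli potential $f(s)=\frac12(1-s)^2$.
Every $f\in C^{1,1}([0,1])$ with $f'(1)=0$ has an extension which satisfies (A5).
\end{remark}

We write $C$ for positive constants that depend only on $n$, $p$, $T$, $\cc$,
$\CC$, $\DD$ and $f$. Constants $C_*$ may also depend on other quantities that are
fixed in the argument at hand. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$.

\medskip\noindent\textbf{The linear momentum balance.}
Let $H:=H^1(\Omega;\R^n)$ and
\[
\C U:=\{u\in H^1(0,T;H)\cap H^2(0,T;H^*)\;|\;u(0)=u_t(0)=0\}.
\]
For measurable $a:Q\to[0,\sup\cc]$ we define $\C A_a:\C U\to L^2(0,T;H^*)$ by
\[
\langle\C A_au,\ph\rangle:=\langle u_{tt},\ph\rangle
+\int_\Omega\big(a\CC\e(u)+\DD\e(u_t)\big):\e(\ph)\dx .
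\]
The equation $\C A_au=F$ is a parabolic system for $u_t$ with a bounded Volterra
perturbation. By Korn's inequality and Gronwall's lemma $\C A_a$ is invertible,
uniformly in $a$, and $u=\C A_a^{-1}F$ satisfies
\begin{equation}\label{eq:cont}
\|\C A_{a'}^{-1}F-u\|_{H^1(0,t;H)}\le C_*\|(a'-a)\e(u)\|_{L^2(\Omega\times(0,t))}.
\end{equation}
In particular $u$ depends continuously on $a$ with respect to convergence in
measure. The same holds under homogeneous Dirichlet conditions.

We mostly work with the time-integrated stress
$S[u](t):=\DD\e(u(t))+\int_0^ta\CC\e(u)\ds$.
In the space $L^2(0,T;e^{-\gamma t}\mathrm dt)$, integration in time has norm at
most $2/\gamma$. Hence we can fix $\gamma=C$ so that, pointwise in $x$,
\begin{equation}\label{eq:coerc}
|S[u]|_T\le C|\e(u)|_T,\qquad
|\e(u)|_T^2\le C\int_0^Te^{-\gamma t}S[u]:\e(u)\dt .
\end{equation}
Moreover $\int_0^Te^{-\gamma t}v_t\cdot v\dt\ge\frac\gamma2\int_0^Te^{-\gamma t}|v|^2\dt$
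whenever $v(0)=0$.
With $a=\cc(\chi)$ and $S=S[u]$, equation \eqref{eq:u} becomes
\begin{equation}\label{eq:int}
u_t-\di S=g\quad\text{in }Q .
\end{equation}

We also use the $W^{1,q}$-theory of the Lam\'e system on smooth bounded domains
(see, e.g., \cite[Section 6]{Sh17}). For $2\le q<\infty$, the weak operators
\begin{equation}\label{eq:lame}
I-\di\DD\e(\cdot):W^{1,q}\to(W^{1,q'})^*,\qquad
-\di\DD\e(\cdot):W_0^{1,q}\to W^{-1,q}
\end{equation}
with natural and with Dirichlet boundary conditions are isomorphisms.

\medskip\noindent\textbf{The damage law.}
Let $M:=I-\delta^2\Delta$ with domain
$H_N^2:=\{v\in H^2(\Omega)\;|\;\nabla v\cdot\nu=0\}$, and put
\[
G:=M^{-1},\qquad\|v\|_M^2:=\int_\Omega v^2+\delta^2|\nabla v|^2\dx .
\]
The operator $G$ is symmetric, preserves order and integrals, and is a contraction
in every $L^q(\Omega)$.
It is compact from $L^2(\Omega)$ to $C(\ol\Omega)$.
By duality it maps weakly-star convergent sequences of measures on $\ol\Omega$ to
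convergent sequences in $L^2(\Omega)$.

For $F\in L^2(\Omega)$ the problem $Mv+\zeta=F$, $\zeta\in\xi(v)$, has a unique
solution $(v,\zeta)=:(\C PF,\C ZF)\in H^2_N\times L^2(\Omega)$.
Both maps preserve order, $\C P$ is Lipschitz continuous from $H^1(\Omega)^*$ to
$H^1(\Omega)$, $\C P0=0$, $\C ZF\ge0$ and $\|\C ZF\|_2\le\|F\|_2$.
For Lipschitz continuous $\xi$ this follows from monotone operator theory by
testing with $(v_1-v_2)^+$, $v_1-v_2$ and $\xi(v)$.
The irreversible case is the limit of $\xi(s)=js^+$ as $j\to\infty$.
With
\[
d:=1-\chi,\qquad m:=\tfrac12\cc'(\chi)\CC\e(u):\e(u)\ge0,\qquad\ol m:=\int_0^Tm\dt
\]
the damage law \eqref{eq:chi} takes either of the forms
\begin{equation}\label{eq:d}
\chi_t=\C P(Md-k(\chi)-m),\qquad M(d_t+d)=m+\zeta+k(\chi),
\end{equation}
where $\zeta=\C Z(Md-k(\chi)-m)$.

\begin{theorem}\label{thm:wp}
For every $\delta\in(0,1]$ and $b\in\C B$ there is a unique pair
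$(u,\chi)\in\C U\times H^1(0,T;H_N^2)$ such that $\C A_{\cc(\chi)}u=\ell+b$,
$\chi(0)=1$, and \eqref{eq:chi} holds a.e. in $Q$.
The map $b\mapsto\chi$ is continuous from $\C B$ to $C([0,T];H^1(\Omega))$.
\end{theorem}

\begin{proof}
For any $a$, the function $u=\C A_a^{-1}(\ell+b)$ satisfies in the weak sense
\[
u-\di\DD\e(u)=\Big(u-u_t+g+\int_0^tb\ds\Big)+\di\int_0^ta\CC\e(u)\ds .
\]
Since $W^{1,4/3}(\Omega)$ embeds into $L^2(\Omega)$ and has traces in
$L^{4/3}(\Gamma)$, the bracket is bounded in $C([0,T];(W^{1,4/3})^*)$.
If we regard it as given, then by \eqref{eq:lame} this linear Volterra equation is
uniquely solvable both in $C([0,T];H)$ and in $C([0,T];W^{1,4})$.
Thus $\|\e(u(t))\|_4\le C_*$, uniformly in $t$, in $a$ and for bounded $b$.

For $\chi\in C([0,T];H^1(\Omega))$ let $m[\chi]$ be the source $m$ computed with
$a=\cc(\chi)$. It is bounded in $L^\infty(0,T;L^2(\Omega))$, and \eqref{eq:cont}
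together with $H^1(\Omega)\subset L^4(\Omega)$ gives
\[
\|m[\chi_1](t)-m[\chi_2](t)\|_{4/3}\le C_*\max_{s\le t}\|\chi_1(s)-\chi_2(s)\|_{H^1}.
\]
Therefore $\chi\mapsto1+\int_0^t\C P(M(1-\chi)-k(\chi)-m[\chi])\ds$ is a
contraction of $C([0,T];H^1(\Omega))$ in an exponentially weighted norm, and it
depends continuously on $b$.
Since $\|M\C PF\|_2\le2\|F\|_2$, the iterates starting from $1$ are bounded in
$W^{1,\infty}(0,T;H_N^2)$. So the fixed point belongs to this space.
\end{proof}

The next two lemmas hold for all controls with the same constants.
The first one replaces the damage history by a single non-negative supersolution
of $M$.

\begin{lemma}[A majorant of the damage]\label{lem:major}
Let $\rho:=\int_0^T(m+\zeta+|k(\chi)|)\dt$ and $\Psi:=G\rho$.
Then $|Md(t)|\le\rho$ and $|d(t)|\le\Psi$ for all $t$, and
\begin{equation}\label{eq:equiv}
D_p(b)\le\|\Psi\|_p\le C\min\{D_p(b),\|G\ol m\|_p\},\qquad1\le p\le\infty .
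\end{equation}
There is $\kappa>0$, depending only on $\cc$, such that
\begin{equation}\label{eq:good}
|\e(u)|_T^2+|S|_T^2\le C\rho\quad\text{a.e. in }\{\Psi\le\kappa\}.
\end{equation}
\end{lemma}

\begin{proof}
Define $\rho(t)$ and $\Psi(t)$ in the same way with $t$ in place of $T$.
By \eqref{eq:d},
\begin{equation}\label{eq:duhamel}
Md(t)=\int_0^te^{s-t}\big(m+\zeta+k(\chi)\big)\ds ,
\end{equation}
so that $|Md(t)|\le\rho(t)$ and $|d(t)|\le\Psi(t)$.
Also $|k(\chi)|\le C|d|$ by (A5).
Integration of \eqref{eq:d} gives
$\Psi=d(T)+\int_0^T\big(d+G(|k(\chi)|-k(\chi))\big)\dt$, and hence
$\|\Psi\|_p\le CD_p(b)$.

For $F\ge0$ we have $G\C ZF=GF-\C PF\le GF$.
Since $\zeta\le\C Z(\rho(t)+|k(\chi)|)$, it follows that
\[
\partial_t\Psi(t)\le Gm+\Psi(t)+2G|k(\chi)|\le Gm+\Psi(t)+CG\Psi(t).
\]
We integrate in time, take $L^p$-norms and apply Gronwall's lemma to obtain
$\|\Psi\|_p\le C\|G\ol m\|_p$.

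Finally choose $\kappa$ with $\cc'\ge\cc'(1)/2$ on $[1-\kappa,1+\kappa]$.
Then $|\e(u)|_T^2\le C\ol m\le C\rho$ where $\Psi\le\kappa$, and \eqref{eq:coerc}
completes the proof.
\end{proof}

The second lemma says that a set cannot generate more damage than its capacity,
however large the strain in it may be.

\begin{lemma}[Saturation]\label{lem:cap}
Let $E\subseteq\Omega$ be measurable and $1\le p<\infty$.
\begin{itemize}
\item[(i)] If $\phi\in H^1(\Omega)$ and $\phi\ge1$ a.e. in $E$, then
$\int_E\ol m\dx\le C\|\phi\|_M^2$.
\item[(ii)] $\|G(1_E\ol m)\|_p^p\le C\int_E\ol m\dx$.
\item[(iii)] For fixed $\delta$, the closure $\C K$ in $L^2(Q)$ of the set of all
states $\chi$ with $b\in\C B$ is compact.
\end{itemize}
\end{lemma}

\begin{proof}
To (i): Put $\Phi(t):=G\int_0^t1_Em\ds$.
By \eqref{eq:duhamel} we have $d(t)\ge e^{-T}\Phi(t)-\sup|k|$.
Where $m>0$ we have $d<1$ by (A2), and thus $\Phi\le C$. Consequently
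\[
\tfrac12\|\Phi(T)\|_M^2=\int_0^T\!\!\int_Em\Phi\dx\dt\le C\int_E\ol m\dx .
\]
On the other hand
$\int_E\ol m\dx\le\int_\Omega\phi\,M\Phi(T)\dx\le\|\phi\|_M\|\Phi(T)\|_M$.
The two inequalities give (i).

To (ii): We use Maz'ya's truncation argument \cite{Ma11}.
For $v\in H^1(\Omega)$ and $j\in\mathbb Z$ let
$v_j:=\min\{(|v|-2^{j-1})^+,2^{j-1}\}$.
Applying (i) to $\{2^j\le|v|<2^{j+1}\}$ with $\phi=2^{1-j}v_j$, we find
\[
\int_\Omega v^2\,\ol m\dx\le C\sum_j\|v_j\|_M^2\le C\|v\|_M^2 .
\]
The case $p=1$ is trivial, so let $p>1$ and $q=p'$.
Let $F$ be bounded with positive infimum.
Testing $M(GF)=F$ with $(GF)^{q-1}$ shows $\|(GF)^{q/2}\|_M^2\le C\|F\|_q^q$.
By H\"older's inequality for the measure $\ol m\dx$,
\[
\int_\Omega F\,G(1_E\ol m)\dx=\int_E(GF)\,\ol m\dx
\le C\Big(\int_E\ol m\dx\Big)^{1/p}\|F\|_q ,
\]
and (ii) follows by duality.

To (iii): By (i) with $\phi=1$ and \eqref{eq:equiv} we have
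$\|\rho\|_1=\|\Psi\|_1\le C|\Omega|$.
Now $|Md(t)|\le\rho$ and $\int_0^T|Md_t|\dt\le(1+T)\rho$.
Hence $d$ takes its values in a fixed compact subset of $L^2(\Omega)$ and has
uniformly bounded variation in $L^2(\Omega)$.
Helly's selection theorem gives the claim.
\end{proof}

\section{Analysis of the minimal damage}

We first show that a force on $\Gamma_0$ can imitate any force on a connected set
attached to $\Gamma_0$.
We then design such sets, prove that the designs are optimal up to constants, and
collect the results.

\subsection{Unique continuation and transmission of forces}

In the next lemma and the next proposition $\|\cdot\|$ is the norm of
$L^2(\R^{n+1})$ and $A:=\{1\le|x|\le4\}$.
It is essential that $C_0$ below does not depend on $\varrho$ and $\vartheta$.

\begin{lemma}[Carleman estimate]\label{lem:carl}
Let $\varrho>0$, $\vartheta\in C^\infty(\R)$ and $\Phi:=s(|x|^{-1}-\vartheta(t))$.
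Suppose that $y,F_\alpha\in L^2(\R^{n+1})$ have compact support in $A\times\R$ and
$\varrho y_t-\Delta y=\sum_{|\alpha|\le2}\partial_x^\alpha F_\alpha$.
Then, with $C_0=C_0(n)$ and for all sufficiently large $s$,
\[
\|e^\Phi y\|\le C_0\sqrt s\sum_{|\alpha|\le2}\|e^\Phi F_\alpha\| .
\]
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $n$.
Let $\ph\in C_c^\infty(\R^n)$ be equal to $|x|^{-1}$ on $A':=\{\frac12<|x|<5\}$.
Then $P:=e^{s\ph}(\varrho\partial_t-\Delta)e^{-s\ph}=P_1+P_2$ with
\[
P_1:=-\Delta-s^2|\nabla\ph|^2,\qquad
P_2:=\varrho\partial_t+2s\nabla\ph\cdot\nabla+s\Delta\ph .
\]
On $A'$ we have $|\nabla\ph|^2=|x|^{-4}$, $\nabla^2\ph\ge-|x|^{-3}I$ and
$\nabla^2\ph(\nabla\ph,\nabla\ph)=2|x|^{-7}$.
For $Y\in C_c^\infty(A'\times\R)$, integration by parts yields
\begin{align*}
2(P_1Y,P_2Y)&=\int4s\nabla^2\ph(\nabla Y,\nabla Y)
+\big(4s^3\nabla^2\ph(\nabla\ph,\nabla\ph)-s\Delta^2\ph\big)Y^2\\
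&\ge\int8s^3|x|^{-7}Y^2-4s|x|^{-3}|\nabla Y|^2-CsY^2\\
&\ge\int4s^3|x|^{-7}Y^2-4s|x|^{-3}YP_1Y-CsY^2 .
\end{align*}
Thus $\|P_1Y\|^2+s^3\|Y\|^2\le C\|PY\|^2$ for large $s$, and so
\begin{equation}\label{eq:carl}
\|(s^2-\Delta)Y\|\le C\sqrt s\,\|PY\| .
\end{equation}

Let $J:=(s^2-\Delta)^{-1}$ on $\R^n$.
For $|\alpha|\le2$ the operator $\partial_x^\alpha J$ has norm at most
$s^{|\alpha|-2}$.
Put $\tilde y:=e^\Phi y$ and $Y:=\phi J\tilde y$, where $\phi\in C_c^\infty(A')$
equals $1$ on $A$.
Then $Y$, $\nabla^2Y$ and $Y_t$ are square integrable, so \eqref{eq:carl} applies
by density. We have
\[
(s^2-\Delta)Y=\tilde y-[\Delta,\phi]J\tilde y,\qquad
PY=\phi JP\tilde y-\phi J[\Delta,P]J\tilde y+[P,\phi]J\tilde y .
\]
The commutator $[\Delta,P]$ is a spatial operator with second-order coefficients
$O(s)$ and lower-order coefficients $O(s^2)$.
Hence all three commutator terms are bounded by $Cs^{-1}\|\tilde y\|$.
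Moreover
$P\tilde y=\sum e^\Phi\partial_x^\alpha F_\alpha-\varrho s\vartheta'\tilde y$, which
gives
\[
\|JP\tilde y\|\le C\sum\|e^\Phi F_\alpha\|+C_*s^{-1}\|\tilde y\| .
\]
Altogether
$\|\tilde y\|\le C\sqrt s\sum\|e^\Phi F_\alpha\|+C_*s^{-1/2}\|\tilde y\|$, and the
last term is absorbed.
\end{proof}

\begin{proposition}[Unique continuation]\label{prop:uc}
Let $O\subseteq\R^n$ be open and connected.
Let $z\in L^2(-\infty,T;H^1(O;\R^n))$ vanish for $t<0$ and satisfy
\[
z_t-\di\DD\e(z)=\di F,\qquad|F(x,t)|\le K\int_{-\infty}^t|\nabla z(x,t')|\,\mathrm dt'
\qquad\text{in }O\times(-\infty,T)
\]
with some $K>0$. If $z=0$ in $B\times(0,T)$ for a ball $B\subseteq O$, then $z=0$.
\end{proposition}

\begin{proof}
\step{1}{an estimate for the system}
Let $Z\in L^2(\R;H^1)$ and $F_0,F_1\in L^2$ have compact support in $A\times\R$,
and let $\varrho Z_t-\di\DD\e(Z)=F_0+\di F_1$. Then
\begin{align*}
(\varrho\partial_t-(\lambda+2\mu)\Delta)\di Z&=\di(F_0+\di F_1),\\
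(\varrho\partial_t-\mu\Delta)\partial_iZ&=\partial_i\big(F_0+\di F_1+(\lambda+\mu)\nabla\di Z\big).
\end{align*}
We divide by the diffusion coefficients and apply Lemma \ref{lem:carl} to the two
equations in turn. For large $s$ this gives, with $C_1=C_1(n,\DD)$,
\begin{equation}\label{eq:carlsys}
\|e^\Phi\nabla Z\|\le C_1s\big(\|e^\Phi F_0\|+\|e^\Phi F_1\|\big).
\end{equation}

\step{2}{doubling of a ball}
Put $\gamma_1:=2C_1K$ and $\tau:=1/(12\gamma_1)$.
Let $\ol B_{4R}(x_0)\subset O$ and $t_0<t_1\le\min\{T,t_0+\tau\}$.
Suppose that $z=0$ in $O$ for $t<t_0$ and in $B_R(x_0)$ for $t<t_1$.
We claim that $z=0$ in $B_{2R}(x_0)$ for $t<t_1$.

We translate and rescale $x$ so that $x_0=0$, $t_0=0$ and the radius is $1$.
This puts the factor $\varrho=R^2$ in front of $z_t$ and leaves $K$ unchanged.
Given $0<t_2<t_3<t_1$, choose $\vartheta$ with $\vartheta'\ge\gamma_1$,
$\vartheta(t)=\gamma_1t$ for $t\le t_2$, and $\vartheta(t_3)\ge1$.
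Let $0\le\phi\in C_c^\infty(B_4)$ equal $1$ on $B_3$.
Let $\theta(t)$ be smooth and non-increasing, equal to $1$ for $t\le t_3$ and to
$0$ near $t_1$ and beyond.

The function $Z:=\phi\theta z$ satisfies the equation of Step 1.
The functions $F_0$ and $F_1-\phi\theta F$ are supported in the part of
$A\times[0,t_1]$ where $|x|\ge3$ or $t\ge t_3$, and there $\Phi\le s/3$.
Since $\theta$ is non-increasing,
\[
|\phi\theta F|\le K\int_0^t\big(|\nabla Z|+\theta|z||\nabla\phi|\big)\,\mathrm dt' .
\]
For $t'\le t$ we have $e^{\Phi(x,t)}\le e^{-s\gamma_1(t-t')}e^{\Phi(x,t')}$.
Young's convolution inequality therefore yields
\[
\|e^\Phi\phi\theta F\|\le\frac K{s\gamma_1}\|e^\Phi\nabla Z\|+C_*e^{s/3}.
\]
By the choice of $\gamma_1$, \eqref{eq:carlsys} now gives
$\|e^\Phi\nabla Z\|\le C_*se^{s/3}$.
But $\Phi\ge5s/12$ in $B_2\times(0,t_2)$.
Letting $s\to\infty$ we get $\nabla z=0$, and hence $z=0$, in this set.
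The claim follows as $t_2\uparrow t_1$.

\step{3}{conclusion}
The time $\tau$ does not depend on $R$.
By repeated doubling, the open set of points near which $z$ vanishes for
$t<\min\{T,\tau\}$ is relatively closed in $O$. It is non-empty, so it equals $O$.
After finitely many such time steps we reach $T$.
\end{proof}

A \emph{channel} is an open connected set $N\subseteq\Omega$ which contains
$\Omega\cap B$ for some ball $B$ centered on $\Gamma_0$.
A force $F\in L^2(0,T;H^*)$ is \emph{carried by $N$} if
$\langle F,\ph\rangle=\int_NF_0\cdot\ph+F_1:\nabla\ph\dx$ with
$F_0,F_1\in L^2(N\times(0,T))$.

\begin{proposition}[Runge theorem for the state system]\label{prop:runge}
Fix $\delta$ and a channel $N$.
To each $\chi\in\C K$ let $\tilde u[\chi]\in\C U$ be assigned, continuously with
respect to the norm of $L^2(0,T;H)$, such that
$\C A_{\cc(\chi)}\tilde u[\chi]-\ell$ is carried by $N$.
Then for every $\eta>0$ there is $b\in C_c^\infty(\Gamma_0\times(0,T);\R^n)$ whose
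state $(u,\chi)$ satisfies
\[
\int_{\Omega\setminus N}\big|\e(u)-\e(\tilde u[\chi])\big|_T^2\dx<\eta .
\]
\end{proposition}

\begin{proof}
For $\chi\in\C K$ and $b\in C_c^\infty(\Gamma_0\times(0,T);\R^n)$ put
\[
\C E(\chi,b):=\int_{\Omega\setminus N}
\big|\e\big(\C A_{\cc(\chi)}^{-1}(\ell+b)-\tilde u[\chi]\big)\big|_T^2\dx .
\]
This function is continuous in $\chi$ and convex in $b$.

\step{1}{frozen damage}
We show $\inf_b\C E(\chi,b)=0$ for each $\chi$. Let $a=\cc(\chi)$.
Suppose that $W\in L^2(Q;\R^{n\times n}_{\rm sym})$ vanishes in $N\times(0,T)$ and
is orthogonal to all $\e(\C A_a^{-1}b)$.
Denote the time reversal $t\mapsto T-t$ by a check, and let $y\in\C U$ solve
$\langle\C A_{\check a}y,\ph\rangle=\int_\Omega\check W:\e(\ph)\dx$.
Integration by parts in time gives
\begin{equation}\label{eq:dual}
\int_QW:\e(v)\dx\dt=\int_0^T\langle\C A_av,\check y\rangle\dt
\qquad\text{for all }v\in\C U .
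\end{equation}
Hence $y=0$ on $\Gamma_0\times(0,T)$.
Shrink the ball $B$ in the definition of $N$ so that $B\cap\Gamma\subseteq\Gamma_0$,
and extend $z:=y_t$ by zero to $O:=N\cup B$ and to negative times.
The trace of $z$ on $B\cap\Gamma$ vanishes, and the test functions in the equation
for $y$ are arbitrary there.
So the extension satisfies the hypotheses of Proposition \ref{prop:uc} with
$F=\check a\CC\e(y)$.
It vanishes in $B\setminus\ol\Omega$, and therefore $y=0$ in $N\times(0,T)$.

By \eqref{eq:dual}, $W$ is orthogonal to $\e(v)$ whenever $\C A_av$ is carried by
$N$. This applies to $v=\tilde u[\chi]-\C A_a^{-1}\ell$, and the projection theorem
gives the claim.

\step{2}{coupling}
Since $\C K$ is compact, finitely many of the relatively open sets
$\{\C E(\cdot,b_i)<\eta\}$ cover it.
Let $(\pi_i)$ be a subordinate continuous partition of unity.
By convexity, $\C E(\chi,\sum_i\pi_i(\chi)b_i)<\eta$ for all $\chi\in\C K$.
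For $\theta$ in the standard simplex let $\chi_\theta\in\C K$ be the state which
belongs to $\sum_i\theta_ib_i$.
By Theorem \ref{thm:wp} and Brouwer's theorem, the map
$\theta\mapsto(\pi_i(\chi_\theta))_i$ has a fixed point.
The corresponding control has the required property.
\end{proof}

\subsection{Upper bounds}

\begin{proposition}[Pinning in 3D]\label{prop:up3}
Let $n=3$ and $1\le p<\infty$.
Then $\C V_p(\delta)\le C\delta\C L_p$ for all $\delta\in(0,1]$.
\end{proposition}

\begin{proof}
Fix $\delta$, $\eta>0$ and $r\in C_c^\infty(0,T;\C R)$.
Put $\tilde g:=g-r$ and $\beta:=|\tilde g|_T+\eta$.
By density it suffices to prove $\C V_p(\delta)\le C\delta\|\beta\|_p$.
All limits below refer to a mesh size $h\downarrow0$.

\step{1}{construction}
Let $\omega_i$ be the cubes of a grid of mesh $h$ which are compactly contained in
$\Omega$. Let $x_i$ be their centers, $\beta_i:=\beta(x_i)$, and let $B_i$ be the
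ball around $x_i$ of radius
\[
R_i:=\beta_ih^3/\delta .
\]
For small $h$ we have $R_i\le\min\{h/4,\delta\}$.
Join all $x_i$ to a point of $\Gamma_0$ by a polygonal path which lies in $\Omega$
except for its endpoint.
Segments have zero capacity in $\R^3$. So there is $\phi_0\in H^1(\R^3)$ with
$\|\phi_0\|_{H^1}^2\le h$ and $\phi_0\ge1$ on an open neighborhood $O_h$ of the path.
The component $N$ of $\Omega\cap(O_h\cup\bigcup_iB_i)$ which contains the balls is
a channel. Define
\[
F_h:=\sum_i\frac{h^3}{|B_i|}1_{B_i}\,\tilde g(x_i,\cdot),\qquad
w[\chi]:=\C A_{\cc(\chi)}^{-1}\partial_t(\tilde g-F_h),\qquad
\tilde u[\chi]:=\int_0^tr\ds+w[\chi].
\]
Then $\C A_{\cc(\chi)}\tilde u[\chi]-\ell=-\partial_tF_h$ is carried by $N$.
Proposition \ref{prop:runge} provides a control $b_h$ with state $(u_h,\chi_h)$ and
source $m_h$ such that $w_h:=w[\chi_h]$ satisfies
\begin{equation}\label{eq:wh}
\int_{\Omega\setminus N}|\e(u_h)-\e(w_h)|_T^2\dx\le h,\qquad
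\partial_tw_h-\di S[w_h]=\tilde g-F_h\quad\text{in }H^* .
\end{equation}

\step{2}{the remaining strain}
By the H\"older and Sobolev--Poincar\'e inequalities, the mean values of
$\ph\in H$ over $\omega_i$ and over $B_i$ differ by at most
$C|B_i|^{-1/6}\|\nabla\ph\|_{L^2(\omega_i)}$.
Furthermore $\sum_i1_{\omega_i}\tilde g(x_i,\cdot)\to\tilde g$ in $L^2(Q)$, and
$\beta_i^2h^6/R_i=\delta\beta_ih^3$. Thus for $\ph\in L^2(0,T;H)$
\begin{equation}\label{eq:res}
\Big|\int_Q(\tilde g-F_h)\cdot\ph\Big|\le o(1)\|\ph\|_{L^2(Q)}
+C\sum_i(\delta\beta_ih^3)^{1/2}\|\nabla\ph\|_{L^2(\omega_i\times(0,T))}.
\end{equation}
Hence $\tilde g-F_h$ is bounded in $L^2(0,T;H^*)$.
It tends weakly to zero, as is seen with smooth test functions.

Testing \eqref{eq:wh} with $e^{-\gamma t}w_h$ and using \eqref{eq:coerc} and Korn's
inequality, we find that $w_h$ is bounded in $L^2(0,T;H)\cap H^1(0,T;H^*)$.
Along a subsequence, $\chi_h$ converges in $L^2(Q)$ by Lemma \ref{lem:cap} (iii)
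and $w_h$ converges weakly.
The limit solves the homogeneous equation with zero initial value, so it vanishes
by the same test. The Aubin--Lions lemma gives $w_h\to0$ in $L^2(Q)$.

Now we test with $e^{-\gamma t}\phi^2w_h$, where $\phi\in C^\infty(\ol\Omega)$.
All terms containing $\nabla\phi$ tend to zero.
From \eqref{eq:coerc} and \eqref{eq:res} we obtain
\[
\|\phi\,\e(w_h)\|_{L^2(Q)}^2\le
C\Big(\delta\int_\Omega\phi^2\beta\dx\Big)^{1/2}\|\nabla(\phi w_h)\|_{L^2(Q)}+o(1).
\]
If $\phi$ has compact support in $\Omega$, then
$\|\nabla(\phi w_h)\|_{L^2(Q)}\le\sqrt2\|\phi\,\e(w_h)\|_{L^2(Q)}+o(1)$ by Korn's
first inequality. For general $\phi$ the same holds with a constant depending on
$\Omega$, which excludes concentration on $\Gamma$.
So every weak-star limit of the measures $|\e(w_h)|_T^2\dx$ on $\ol\Omega$ is
bounded by $C\delta\beta\dx$.

\step{3}{the damage}
Lemma \ref{lem:cap} (i) gives
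\[
\int_{\Omega\cap O_h}\ol m_h\dx\le Ch,\qquad
\int_{B_i}\ol m_h\dx\le C(R_i^3+\delta^2R_i)\le C\delta\beta_ih^3 .
\]
Outside $N$ we use $\ol m_h\le C|\e(u_h)|_T^2$, \eqref{eq:wh} and Step 2.
It follows that a subsequence of $\ol m_h\dx$ converges weakly-star to
$\ol m_0\dx$ with $0\le\ol m_0\le C\delta\beta$.
Then $G\ol m_h\to G\ol m_0$ in $L^2(\Omega)$.
By Lemma \ref{lem:cap} (ii) this sequence is bounded in every $L^q(\Omega)$,
$q<\infty$, so it also converges in $L^p(\Omega)$.
Now \eqref{eq:equiv} yields
$\C V_p(\delta)\le C\|G\ol m_0\|_p\le C\delta\|\beta\|_p$.
\end{proof}

For the planar case we extend $\ell$ to a compactly supported $C^1$-function on
$\R^2\times[0,T]$. The rigid part of the impulse at a point $x_0$ is
\[
r_{x_0}(x,t):=g(x_0,t)+\big(\nabla g-\e(g)\big)(x_0,t)\,(x-x_0).
\]
As $|x-x_0|\to0$ we have, uniformly in $x_0$,
\begin{equation}\label{eq:taylor}
|g-r_{x_0}|_T(x)\le\big(|\e(g)|_T(x_0)+o(1)\big)|x-x_0|,\qquad
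|\partial_t(g-r_{x_0})|_T(x)\le C_*|x-x_0| .
\end{equation}

\begin{proposition}[Fragmentation in 2D]\label{prop:up2}
Let $n=2$ and $1\le p<\infty$.
Then $\limsup_{\delta\downarrow0}\delta^{-\sigma}\C V_p(\delta)\le C\C L_p$.
\end{proposition}

\begin{proof}
Fix $\eta>0$, put $\beta:=|\e(g)|_T+\eta$, and define the local mesh size $h(x)$ by
\begin{equation}\label{eq:mesh}
\beta(x)^{2p}\,h(x)^{4p+1}=\delta .
\end{equation}
Then $h\to0$ and $\delta/h\to0$ uniformly as $\delta\downarrow0$.
Below $\delta$ is small, and $C_*$ does not depend on it.

\step{1}{the channel}
Tile the plane by congruent squares, independent of $\delta$, on each of which
$\beta$ varies at most by a factor $2$.
Subdivide each tile into congruent open squares whose side is comparable to $h$ on
that tile. Let $\omega_i$ be the small squares whose closures meet $\ol\Omega$.
Denote their sides by $h_i$ and their centers by $x_i$, and put $\beta_i:=\beta(x_i)$.

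Let $P$ be the union of $\Gamma$, of the sets $\partial\omega_i\cap\ol\Omega$, and
of fixed polygonal arcs in $\Omega$ which join the components of $\Gamma$.
Put $N:=\{x\in\Omega\;|\;\dist(x,P)<\delta\}$.
Every point of $N$ is joined within $N$ to the $\delta$-collar of a component of
$\Gamma$, and these collars are joined to each other. So $N$ is a channel.
Lemma \ref{lem:cap} (i) with $\phi=(2-\dist(\cdot,P)/\delta)^+$ gives, for every
control,
\begin{equation}\label{eq:walls}
\int_N\ol m\dx\le C\delta\sum_ih_i+C_*\delta .
\end{equation}

\step{2}{the motion of a fragment}
Let $B_i:=B_{h_i}(x_i)\supset\ol\omega_i$ and $g_i:=g-r_{x_i}$.
For $\chi\in\C K$ extend $a=\cc(\chi)$ by zero.
Let $w_i$ solve, with zero initial and Dirichlet data,
\[
\partial_{tt}w_i-\di\big(a\CC\e(w_i)+\DD\e(\partial_tw_i)\big)=\partial_tg_i
\quad\text{in }B_i\times(0,T).
\]
We test with $e^{-\gamma t}\partial_tw_i$ and use the Korn and Poincar\'e
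inequalities. In the norm of $L^2(B_i\times(0,T))$ this gives
$\|\partial_tw_i\|\le Ch_i^2\|\partial_tg_i\|\le C_*h_i^4$.
Hence $\|g_i-\partial_tw_i\|\le C\beta_ih_i^2$ by \eqref{eq:taylor}.
The integrated equation reads
\[
-\di\DD\e(w_i)=g_i-\partial_tw_i+\di\int_0^ta\CC\e(w_i)\ds .
\]
By \eqref{eq:lame} on the unit disc, scaling, and the Volterra argument from the
proof of Theorem \ref{thm:wp},
\[
\|\nabla w_i\|_{L^2(0,T;L^{2p}(B_i))}\le Ch_i^{1/p}\|g_i-\partial_tw_i\| .
\]
Minkowski's inequality and \eqref{eq:mesh} lead to
\begin{equation}\label{eq:cell}
\int_{B_i}|\e(w_i)|_T^{2p}\dx\le Ch_i^2(\beta_ih_i^2)^{2p}\le C\delta h_i .
\end{equation}

\step{3}{gluing}
Choose $\phi_i\in C_c^\infty(\omega_i\cap\Omega)$ equal to $1$ near the compact set
$(\omega_i\cap\Omega)\setminus N$, and put
\[
\tilde u[\chi]:=\sum_i\phi_i\Big(\int_0^tr_{x_i}\ds+w_i\Big).
\]
Each bracket solves \eqref{eq:u} in $B_i\cap\Omega$.
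Since $\nabla\phi_i$ and $1-\sum_i\phi_i$ vanish in $\Omega\setminus N$, the force
$\C A_a\tilde u[\chi]-\ell$ is carried by $N$.
Let $b$ be the control from Proposition \ref{prop:runge} with tolerance $\delta$,
and write $\tilde u=\tilde u[\chi]$ for its state $\chi$.

Let $E$ be the subset of $\Omega\setminus N$ where
$|\e(u-\tilde u)|_T>|\e(\tilde u)|_T$.
Then $\int_E\ol m\dx\le C\delta$, and $\ol m\le C|\e(\tilde u)|_T^2$ outside $N\cup E$.
By \eqref{eq:equiv}, Lemma \ref{lem:cap} (ii), \eqref{eq:walls} and \eqref{eq:cell},
\[
D_p(b)^p\le C\int_{N\cup E}\ol m\dx+C\int_{\Omega\setminus N}|\e(\tilde u)|_T^{2p}\dx
\le C\delta\sum_ih_i+C_*\delta .
\]
Finally $h_i=|\omega_i|/h_i$, so that by \eqref{eq:mesh}
\[
\delta\sum_ih_i\le C\delta^{\sigma p}\Big(\int_\Omega\beta^{2p/(4p+1)}\dx+o(1)\Big).
\]
As $\sigma p<1$, the claim follows by letting $\delta\downarrow0$ and then
$\eta\downarrow0$.
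\end{proof}

\subsection{Lower bounds}

By \eqref{eq:good}, small damage controls the strain only in $\{\Psi\le\kappa\}$.
To treat the inertial term we need a Korn inequality on a part of this set, about
whose shape nothing is known.
We use the points from which most of a ball can be seen.

\begin{lemma}[Korn inequality along visible segments]\label{lem:korn}
There is $\epsilon_0=\epsilon_0(n)>0$ with the following property.
Let $B$ be a ball of radius $R$, let $O\subseteq B$ be open, and put
\[
Y_x:=\{y\in B\;|\;[x,y]\subset O\},\qquad
X:=\{x\in B\;|\;|B\setminus Y_x|\le\epsilon_0|B|\}.
\]
If $|B\setminus X|\le\epsilon_0|B|$, then for every $U\in H^1(B;\R^n)$ there is
$r\in\C R$ with
\[
\int_X|U-r|\dx\le CR\int_O|\e(U)|\dx .
\]
\end{lemma}

\begin{proof}
Let $R=1$, $E:=\int_O|\e(U)|\dx$ and $\Theta(x,y):=|(U(x)-U(y))\cdot(x-y)|$.
Subtracting a rigid displacement from $U$ does not change $\Theta$.
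For almost all pairs, $\Theta(x,y)\le4\int_0^1|\e(U)(x+s(y-x))|\ds$.
Integrating first in $y$ if $s\ge\frac12$, and first in $x$ otherwise, we get
\begin{equation}\label{eq:pairs}
\int_B\int_{Y_x}\Theta(x,y)\dy\dx\le CE .
\end{equation}

Fix small closed balls $K_0,\dots,K_n\subset B$ such that any points $y_i\in K_i$
span a non-degenerate simplex.
If $\epsilon_0$ is small, then at least half of these tuples satisfy $y_i\in X$ and
$y_j\in Y_{y_i}$ for all $i\ne j$.
By \eqref{eq:pairs} and Chebyshev's inequality one of them also satisfies
\[
\Theta(y_i,y_j)+\int_{Y_{y_i}}\Theta(y_i,y)\dy\le CE\qquad\text{for all }i\ne j .
\]
A displacement of the vertices of a simplex which preserves all edge lengths to
first order is rigid. By compactness of the $K_i$ we may thus subtract some
$r\in\C R$ from $U$ and assume $|U(y_i)|\le CE$.

The vectors $y-y_i$ span $\R^n$, uniformly in $y\in B$. Hence
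\[
|U(y)|\le C\sum_i|U(y)\cdot(y-y_i)|\le C\sum_i\Theta(y_i,y)+CE ,
\]
and so $\int_Z|U|\dy\le CE$ for $Z:=\bigcap_iY_{y_i}$.
For $x\in X$ we have $|Y_x\cap Z|\ge(1-(n+2)\epsilon_0)|B|\ge|B|/2$.
A subset of $B$ of this measure cannot concentrate near a hyperplane. Therefore
\[
|U(x)|\le C\int_{Y_x\cap Z}|U(x)\cdot(x-y)|\dy\le C\int_{Y_x}\Theta(x,y)\dy+CE .
\]
Integration over $X$ and \eqref{eq:pairs} finish the proof.
\end{proof}

The next result is a local converse to Proposition \ref{prop:up3}.
It holds in both dimensions.

\begin{proposition}[Pointwise lower bound]\label{prop:low3}
Let $\Psi_j$ be the majorants which belong to $\delta_j\in(0,1]$ and $b_j\in\C B$.
Suppose that $\|\Psi_j\|_1\to0$ and $\Psi_j/\delta_j\rightharpoonup\Psi_0$ weakly in
$L^1(\Omega)$. Then there is $r\in L^2(0,T;\C R)$ such that
\[
|g-r|_T\le C\Psi_0\quad\text{a.e. in }\Omega .
\]
\end{proposition}

\begin{proof}
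We mostly omit the index $j$. All limits refer to $j\to\infty$.

\step{1}{the transition layer}
For $\phi\in C_c^\infty(\Omega)$ or $\phi=1$ we have
\begin{equation}\label{eq:rho}
\delta^{-1}\int_\Omega\phi^2\rho\dx=\delta^{-1}\int_\Omega\Psi\,M(\phi^2)\dx
\to\int_\Omega\phi^2\Psi_0\dx .
\end{equation}
We test $M\Psi=\rho$ with $\phi^2\min\{\Psi,\kappa\}$ and integrate the mixed term
by parts. This gives
\[
\delta^2\int_{\{\Psi<\kappa\}}\phi^2|\nabla\Psi|^2\dx
\le\kappa\int_\Omega\phi^2\rho\dx+\kappa\delta^2\int_\Omega\Psi|\Delta(\phi^2)|\dx .
\]
Let $z:=\min\{1,(2\Psi/\kappa-1)^+\}$, and let $w:=|\nabla z|$ be extended by zero
to $\R^n$. Then
\begin{equation}\label{eq:w}
\limsup\delta\int_\Omega\phi^2w^2\dx\le C\int_\Omega\phi^2\Psi_0\dx .
\end{equation}
The measure of $\{\Psi>\kappa/2\}$ tends to zero, and $\Psi/\delta$ is
equi-integrable. Hence
$|\{\Psi>\kappa/2\}|\le C\int_{\{\Psi>\kappa/2\}}\Psi\dx=o(\delta)$.
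By the Cauchy--Schwarz inequality and \eqref{eq:w} with $\phi=1$ we get $\|w\|_1\to0$.

\step{2}{a cut-off function}
With a constant $\Lambda=\Lambda(n)$ we define
\[
\C Iw(x):=\int_{\R^n}\frac{w(y)}{|x-y|^{n-1}}\dy,\qquad\psi:=(1-2z-\Lambda\,\C Iw)^+ .
\]
Then $0\le\psi\le1$ and $\psi\to1$ in $L^1(\Omega)$.
Both $\psi$ and $\nabla\psi$ vanish a.e. outside $\{\Psi<\kappa\}$.
By Plancherel's theorem $\nabla\C I$ is bounded on $L^2(\R^n)$.
If $K\subset\Omega$ is compact and $\phi=1$ near $K$, then
$\nabla\C I((1-\phi)w)\to0$ uniformly on $K$, because $\|w\|_1\to0$.
Letting $\phi$ decrease to $1_K$ in \eqref{eq:rho} and \eqref{eq:w}, we find
\[
\limsup\delta^{-1}\int_K\rho\dx\le\int_K\Psi_0\dx,\qquad
\limsup\delta\int_K|\nabla\psi|^2\dx\le C\int_K\Psi_0\dx .
\]
Together with \eqref{eq:good} this yields
\begin{equation}\label{eq:flux}
\limsup\int_K|S|_T|\nabla\psi|\dx\le C\int_K\Psi_0\dx .
\end{equation}

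Let $B\subset\Omega$ be a ball and $O:=B\cap\{\Psi<\kappa\}$.
If $x\in B$ and $\psi(x)>0$, then $z(x)<\frac12$ and $\C Iw(x)<1/\Lambda$.
Along almost every ray from $x$ which meets $B\setminus O$, where $z=1$, the
integral of $w$ is at least $\frac12$.
In polar coordinates, $\C Iw(x)$ is the integral of these ray integrals over all
directions. So the directions of such rays have measure at most $2/\Lambda$.
For large $\Lambda=\Lambda(n)$ it follows that $B\cap\{\psi>0\}$ is contained in the
set $X$ of Lemma \ref{lem:korn}. In particular $|B\setminus X|\to0$.

\step{3}{testing the momentum balance}
Fix $\theta\in C_c^\infty(0,T)$ and put
\[
U:=-\int_0^T\theta'u\dt,\qquad S_\theta:=\int_0^T\theta S\dt,\qquad
g_\theta:=\int_0^T\theta g\dt .
\]
Then $U-\di S_\theta=g_\theta$ by \eqref{eq:int}.
Since $\|\rho\|_1=\|\Psi\|_1\to0$, \eqref{eq:good} shows
$\int_O|\e(U)|+|S_\theta|\dx\to0$.
Lemma \ref{lem:korn} provides $r_j\in\C R$ with $\int_B\psi|U-r_j|\dx\to0$.
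For $\ph\in C_c^\infty(B;\R^n)$, testing with $\psi\ph$ gives
\[
\Big|\int_B\psi\,(g_\theta-r_j)\cdot\ph\dx\Big|\le o(1)\|\ph\|_{C^1}
+\|\theta\|_{L^2}\|\ph\|_\infty\int_{\operatorname{supp}\ph}|S|_T|\nabla\psi|\dx .
\]
Choose $\ph=\phi r_j$ with a fixed non-trivial $0\le\phi\in C_c^\infty(B)$.
As $\C R$ has finite dimension and $\psi\to1$, we see that $(r_j)$ is bounded.
Along a subsequence $r_j\to r_\theta$, and then $U\to r_\theta$ in measure on $B$.
We pass to the limit by \eqref{eq:flux} and let $\ph$ concentrate at a Lebesgue
point. This gives
\begin{equation}\label{eq:theta}
|g_\theta-r_\theta|\le C\|\theta\|_{L^2}\Psi_0\quad\text{a.e. in }B .
\end{equation}

\step{4}{conclusion}
Take a diagonal subsequence for a countable cover of $\Omega$ by balls and for all
$\theta$ in a countable $\mathbb Q$-subspace of $C_c^\infty(0,T)$ which is dense in
$L^2(0,T)$. Then $r_\theta$ is the limit in measure of $U$.
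It is therefore $\mathbb Q$-linear in $\theta$ and, since $\Omega$ is connected,
independent of the ball.
By \eqref{eq:theta} the map $\theta\mapsto r_\theta$ is bounded in the $L^2$-norm.
So $r_\theta=\int_0^T\theta r\dt$ for some $r\in L^2(0,T;\C R)$.
Dividing \eqref{eq:theta} by $\|\theta\|_{L^2}$ and taking the supremum proves the
claim.
\end{proof}

For the sharper planar bound we use a test function which does not see rigid motions.
Let $\phi\in C_c^\infty(\Omega)$ and $e\in C_c^\infty(0,T;\R^{n\times n}_{\rm sym})$.
Testing \eqref{eq:int} with $-e\nabla\phi$ yields
\[
\int_Q\phi\,e:\e(g)=-\int_Q\phi\,e':\e(u)-\int_QS:(e\nabla^2\phi),
\]
and by \eqref{eq:coerc}
\begin{equation}\label{eq:force}
\Big|\int_Q\phi\,e:\e(g)\Big|
\le C\int_\Omega\big(|e'|_T|\phi|+|e|_T|\nabla^2\phi|\big)|\e(u)|_T\dx .
\end{equation}

\begin{proposition}[Lower bound in 2D]\label{prop:low2}
Let $n=2$ and $1\le p<\infty$.
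Then $\C L_p\le C\liminf_{\delta\downarrow0}\delta^{-\sigma}\C V_p(\delta)$.
\end{proposition}

\begin{proof}
Let now $\beta:=|\e(g)|_T$. For $\eta>0$ define $h(x)$ by \eqref{eq:mesh} on the
compact set
\[
\Omega_\eta:=\{x\in\Omega\;|\;\dist(x,\Gamma)\ge\eta,\ \beta(x)\ge\eta\}.
\]
We claim that there is $\epsilon=1/C\le1$ such that
\begin{equation}\label{eq:claim}
\int_{B_{3h(x_0)}(x_0)}\Psi^p\dx\ge\epsilon\,\delta\,h(x_0)
\qquad\text{for all }x_0\in\Omega_\eta,\ b\in\C B,
\end{equation}
provided that $\delta$ is below a threshold independent of $x_0$ and $b$.
By Vitali's covering lemma there are disjoint discs $B_{3h(x_i)}(x_i)$ whose
fivefold enlargements cover $\Omega_\eta$.
Summing \eqref{eq:claim} over them and using \eqref{eq:equiv}, we get for small $\delta$
\[
CD_p(b)^p\ge\int_{\Omega_\eta}\frac{\delta}{h(x)}\dx
=\delta^{\sigma p}\int_{\Omega_\eta}\beta^{2p/(4p+1)}\dx .
\]
The proposition follows as $\delta\downarrow0$ and then $\eta\downarrow0$.

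Suppose that \eqref{eq:claim} fails.
We write $h=h(x_0)$ and $\beta=\beta(x_0)$, and the discs $B_s$ are centered at $x_0$.
Recall that $h\to0$, $\delta/h\to0$ and $\delta h=h^2(\beta^2h^4)^p$.
We test $M\Psi=\rho$ with a cut-off function between $B_{2h}$ and $B_{3h}$, and
apply the inequalities of H\"older and Chebyshev. This gives
\begin{equation}\label{eq:small}
\int_{B_{2h}}\rho\dx\le C\int_{B_{3h}}\Psi\dx\le C\epsilon^{1/p}\beta^2h^6,\qquad
|B_{3h}\cap\{\Psi>\kappa\}|\le C\epsilon h^2 .
\end{equation}

\step{1}{an unbroken circle}
Let $B'\subset B_{3h}$ be a disc of radius $\delta$.
The function $\Psi$ is a non-negative supersolution of $M$.
In the plane the weak Harnack inequality \cite[Theorem 8.18]{GT01} holds with every
finite exponent. After scaling it states
$\delta^{-1/p}\|\Psi\|_{L^{2p}(B')}\le C\inf_{B'}\Psi$.
In particular $\Psi$ is positive or identically zero in $\Omega$.
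If it is positive, testing $M\Psi\ge0$ with $\phi^2/\Psi$, where $\phi$ is a
cut-off function at scale $\delta$, gives $\|\nabla\log\Psi\|_{L^2(B')}\le C$.
In either case
\[
\int_{B'}|\nabla(\Psi^p)|\dx\le C\|\Psi^p\|_{L^2(B')}
\le\frac C\delta\int_{B'}\Psi^p\dx .
\]
We cover $B_{2h}$ by such discs with bounded overlap and obtain
\[
\int_h^{2h}\max_{\partial B_s}\Psi^p\ds
\le\int_{B_{2h}}|\nabla(\Psi^p)|+h^{-1}\Psi^p\dx\le C\epsilon h .
\]
For small $\epsilon$ we thus have $\Psi\le\kappa$ on $\partial B_s$ for a set of
radii $s\in(h,2h)$ of measure at least $h/2$.
By \eqref{eq:good} and \eqref{eq:small}, a subset of positive measure satisfies
\begin{equation}\label{eq:circle}
\int_{\partial B_s}|S|_T^2\le C\beta^2h^5 .
\end{equation}
Since $S,\di S\in L^2(Q)$, the normal trace of $S$ on almost every circle is given
by its restriction. We fix such a radius $s$ with \eqref{eq:circle}.

\step{2}{the circle shields its interior}
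Let $v(t)$ be $u(t)$ minus its $L^2(B_s)$-orthogonal projection onto $\C R$.
The Korn and trace inequalities on a disc give
\[
\|v\|_{L^2(B_s)}+h^{1/2}\|v\|_{L^2(\partial B_s)}\le Ch\|\e(u)\|_{L^2(B_s)} .
\]
We test \eqref{eq:int} on $B_s$ with $e^{-\gamma t}v$.
By orthogonality we may replace $u_t$ by $v_t$ and $g$ by $g-r_{x_0}$.
The inertial term is then non-negative, and \eqref{eq:coerc} yields
\[
\int_{B_s}|\e(u)|_T^2\dx\le C\int_{\partial B_s}|S|_T|v|_T
+C\int_{B_s}|g-r_{x_0}|_T|v|_T\dx .
\]
With \eqref{eq:circle} and \eqref{eq:taylor} we conclude
\begin{equation}\label{eq:shield}
\int_{B_s}|\e(u)|_T^2\dx\le C\beta^2h^6 .
\end{equation}
This bound includes the failed part of the disc.

\step{3}{contradiction}
We split $B_h$ into $\{\Psi\le\kappa\}$ and $\{\Psi>\kappa\}$.
By the Cauchy--Schwarz inequality, \eqref{eq:good}, \eqref{eq:small} and
\eqref{eq:shield},
\[
\int_{B_h}|\e(u)|_T\dx\le C\big(\epsilon^{1/(2p)}+\epsilon^{1/2}\big)\beta h^4 .
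\]
On the other hand, choose $e$ with $|e|_T=1$ and
$\int_0^Te:\e(g)(x_0,\cdot)\dt>\frac34\beta$.
As $\Omega_\eta$ is compact, a fixed finite family of functions $e$ serves all $x_0$.
For small $\delta$ we therefore have $|e'|_T\le h^{-2}$ and
$\int_0^Te:\e(g)\dt\ge\beta/2$ in $B_h$.
Then \eqref{eq:force}, with a cut-off function between $B_{h/2}$ and $B_h$, gives
\[
\beta h^4\le C\int_{B_h}|\e(u)|_T\dx .
\]
For small $\epsilon$ the last two estimates are incompatible.
This proves \eqref{eq:claim}.
\end{proof}

Inequality \eqref{eq:force} also shows that large forces and local failure are
common to all successful strategies.

\begin{proposition}[The price of protection]\label{prop:price}
Let $\e(\ell)\not\equiv0$.
Let $\delta_j\in(0,1]$ and $b_j\in\C B$ have states $(u_j,\chi_j)$ with
$D_1(b_j)\to0$. Then $\|b_j\|_{L^2(\Sigma)}\to\infty$, and
\[
\inf_{B\times(0,T)}\cc'(\chi_j)\to0
\]
for every ball $B\subset\Omega$ such that $\e(\ell)\not\equiv0$ in $B\times(0,T)$.
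\end{proposition}

\begin{proof}
For such a ball \eqref{eq:force} gives $1\le C_*\int_B|\e(u_j)|_T\dx$.
By \eqref{eq:equiv} we have $\|\ol m_j\|_1\le\|\Psi_j\|_1\to0$.
The second assertion follows from
\[
\inf_{B\times(0,T)}\cc'(\chi_j)\int_B|\e(u_j)|_T^2\dx\le C\|\ol m_j\|_1 .
\]
For the first one we split $B$ into $\{\Psi_j\le\kappa\}$ and $\{\Psi_j>\kappa\}$.
By \eqref{eq:good} and the uniform bound for $\C A_a^{-1}$,
\[
1\le C_*\|\Psi_j\|_1^{1/2}\big(1+\|\e(u_j)\|_{L^2(Q)}\big)
\le C_*\|\Psi_j\|_1^{1/2}\big(1+\|b_j\|_{L^2(\Sigma)}\big).\qedhere
\]
\end{proof}

In the irreversible case $\chi_j\le1$, so by (A2) the second assertion means that
$\limsup_j\inf_B\chi_j(T)\le0$.

\subsection{Derivation of the scaling laws}

It remains to put the bounds together.
Recall the definition of $\sigma$ and $\C L_p$ in \eqref{eq:L}.

\begin{theorem}\label{thm:main}
Suppose that \textbf{(A1)}--\textbf{(A6)} hold.
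\begin{itemize}
\item[(i)] Let $1<p<\infty$, or let $p=1$ and $n=2$. Then
\[
C^{-1}\C L_p\le\liminf_{\delta\downarrow0}\delta^{-\sigma}\C V_p(\delta)
\le\limsup_{\delta\downarrow0}\delta^{-\sigma}\C V_p(\delta)\le C\C L_p ,
\]
where $C$ depends only on $n$, $p$, $T$, $\cc$, $\CC$, $\DD$ and $f$.
\item[(ii)] Let $n=3$, $1\le p<\infty$ and $\e(\ell)\not\equiv0$.
Then there is $c_*>0$, which may also depend on $\Omega$, $\Gamma_0$, $\ell$ and
$\xi$, such that $c_*\delta\le\C V_p(\delta)\le C\C L_p\delta$ for all $\delta\in(0,1]$.
\item[(iii)] If $\e(\ell)\not\equiv0$, then $\inf_{0<\delta\le1}\C V_\infty(\delta)>0$.
\end{itemize}
The same statements hold if $\C B$ is replaced by any subset which contains
$C_c^\infty(\Gamma_0\times(0,T);\R^n)$.
\end{theorem}

\begin{proof}
The upper bounds are Propositions \ref{prop:up3} and \ref{prop:up2}, whose controls
are smooth and compactly supported.

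To (i): For $n=2$ the lower bound is Proposition \ref{prop:low2}.
Let $n=3$ and $p>1$, and assume that the lower limit $L$ is finite.
Choose $\delta_j\downarrow0$ and $b_j$ with $D_p(b_j)/\delta_j\to L$.
By \eqref{eq:equiv} a subsequence of $\Psi_j/\delta_j$ converges weakly in
$L^p(\Omega)$ to some $\Psi_0$ with $\|\Psi_0\|_p\le CL$.
Proposition \ref{prop:low3} gives $\C L_p\le CL$.

To (ii): If the lower bound failed, there would be $\delta_j\in(0,1]$ and $b_j$ with
$\|\Psi_j\|_1/\delta_j\to0$.
Proposition \ref{prop:low3} with $\Psi_0=0$ would give $g\in L^2(0,T;\C R)$, and
hence $\e(\ell)\equiv0$.

To (iii): If $D_\infty(b_j)\to0$, then $D_1(b_j)\to0$ and
$\cc'(\chi_j)\to\cc'(1)>0$ uniformly. This contradicts Proposition \ref{prop:price}.
\end{proof}

\begin{corollary}
Suppose that \textbf{(A1)}--\textbf{(A6)} hold and $\e(\ell)\not\equiv0$.
Assume in addition that $\xi=\partial I_{(-\infty,0]}$ or $f(s)=\frac12(1-s)^2$.
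Then for small $\delta$ the limit
$\lim_{\lambda_\Sigma\downarrow0}\inf_{b\in\C B}\C J(\chi,b)$ of the optimal values
of \textbf{(CP)} lies between two fixed positive multiples of $\delta^2$ if $n=3$,
and of $\delta^{8/9}$ if $n=2$.
\end{corollary}

\begin{proof}
The limit equals $\frac{\lambda_T}2\inf_b\|d(T)\|_2^2$.
In both cases $0\le d(t)\le e^Td(T)$, by monotonicity in the first case and by
\eqref{eq:duhamel} with $k=0$ in the second.
So the limit is comparable to $\C V_2(\delta)^2$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Conclusion and perspectives}

Under (A1)--(A6), Theorem \ref{thm:main} gives the order of the smallest damage
that unrestricted boundary forces can achieve.
It also makes precise a concern raised in \cite{FH16}, namely that an $L^2$-cost
barely registers cracks: for small $\delta$ and $\lambda_\Sigma$, near-optimal controls of the
irreversible model must produce nearly complete local failure in order to lower
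that cost. The following questions remain open.
\begin{itemize}
\item \textit{Optimal constants.}
We do not know whether $\delta^{-\sigma}\C V_p(\delta)$ converges.
Identifying a limit would require the best shapes of the pins and fragments.
\item \textit{Size of the forces.}
Proposition \ref{prop:runge} is qualitative.
A quantitative version would show how small $\lambda_\Sigma$ must be, in terms of
$\delta$, for the scaling laws to become visible in \textbf{(CP)}.
\item \textit{Activation thresholds.}
If $f'(1)<0$, small strains cause no damage in the irreversible model.
Lemma \ref{lem:major} then fails, and other exponents may occur.
\item \textit{Degenerating viscosities.}
Our controls rely on stress transmission through fully damaged material, at strains
far outside the physical range of the linearized theory.
It would be important to know how much protection remains if both stiffness and
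viscosity vanish there.
\end{itemize}

\end{document}
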